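# Conditioning, Convergence Rates and Halting Times of the (1+λ)-ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the (1+λ)-ES with the one-fifth success rule reaches precision ε in $O(d\log(1/\varepsilon))$ expected generations on every quasi-convex function on $\mathbb R^d$ with bounded condition number in the sense of Teytaud. The constant is polynomial in the condition number and in λ, and the order in $d$ and ε is optimal. This condition number constrains each level set separately, whereas earlier bounds of optimal order also need the level sets to be evenly spaced. The proof uses optimal transport and time reversal.

Without any conditioning, the algorithm halts in polynomial time on quasi-convex functions. Without quasi-convexity, it can need exponential time, even for star-shaped sublevel sets and a condition number below 2.

## 1 Introduction

Teytaud [17] proposed to measure the difficulty of a function for an evolution strategy (ES) by one number $C$, which compares the radius of a sublevel set with the radius of the balls that fit along its boundary. He proved almost sure halting, and the consistency of the halting criterion for a population exponential in $d$. He obtained no rate. We ask whether $C$ controls the running time of Algorithm 1, and we show that:

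(i) on quasi-convex functions, the algorithm halts in polynomial time, whatever $C$ is (Section 3);

(ii) on quasi-convex functions with finite $C$, it gains a digit of precision in $(\lambda C)^{O(1)}d$ generations, which is our main result (Section 4);

(iii) a logarithmic λ then makes the halting criterion reliable (Section 5);

(iv) without quasi-convexity, the time can be exponential in $d$ for $C<2$ (Section 6).

Linear convergence of the (1+1)-ES is known on large classes of functions [3,2], but with no control of the dimension. The order $d\log(1/\varepsilon)$ is known on the sphere, where it is optimal [1], on smooth strongly convex functions [15], and on smooth functions with a Polyak–Łojasiewicz inequality [11]. Scheinberg and Xiong [16] work under level-set assumptions close to ours, but with a different algorithm, which estimates normal directions.

The assumptions of [1,11,15] make $\|\nabla f\|$ constant along each level set up to a bounded factor. A step inwards then shrinks the whole sublevel set. A bound on $C$ gives nothing of this kind. For example, any continuous increasing family of compact convex sets $Z_v\subset\overline B(0,(C-1)v)$ yields sublevel sets $Z_v+B(0,v)$ with condition number at most $C$. Such a set can recede near the current point, in a region of exponentially small relative volume, while the rest hardly moves. The distance to the optimum does not help either: on flat parts the step size grows, and accepted steps tend to lead away from the optimum. We therefore build a new potential for each pair of sublevel sets.

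**Algorithm 1.** The (1+λ)-ES, with $\alpha>1>\beta>0$. The $N_{t,i}$ are independent standard Gaussian vectors.

```
initialize x_0 ≠ 0 and σ_0 > 0
for t = 0, 1, 2, ... do
   y = the best of the points x_t + σ_t N_{t,i}, i = 1, ..., λ
   if f(y) < f(x_t) then  I_t = 1,  x_{t+1} = y,    σ_{t+1} = α σ_t
   else                   I_t = 0,  x_{t+1} = x_t,  σ_{t+1} = β σ_t
end for
```

## 2 The Model and a Potential Built by Optimal Transport

We assume that the target success rate $p^*=\ln(1/\beta)/\ln(\alpha/\beta)$ is below $1/2$. The one-fifth rule is the case $p^*=1/5$.

Throughout, $f$ is continuous, tends to infinity at infinity, and satisfies $f(x)>f(0)=0$ for $x\ne0$. We put $K_v=\{f<v\}$ and assume $\{f=v\}=\partial K_v$ for $v>0$. Let
$$K(x)=K_{f(x)},\qquad R(x)=\sup_{y\in K(x)}\|y\|\ge\|x\|,\qquad R_0=R(x_0).$$
We call $f$ **$C$-conditioned** if every $x\neq0$ lies on the boundary of an open ball of radius $R(x)/C$ contained in $K(x)$. This holds when the condition number of [17] is at most $C$. We call $f$ quasi-convex if all $K_v$ are convex. Its level sets are then null sets, and the volume $|K_v|$ is continuous and increasing in $v$. We study
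$$T_\varepsilon=\inf\{t:R(x_t)\le\varepsilon\},\qquad T_{\rm halt}=\inf\{t:\sigma_t<\sigma_{\rm stop}\}.$$

The letters $A,c$ denote positive constants that depend only on $\alpha,\beta$ and may change between occurrences. Indexed constants are fixed, and $O(\cdot)$ in proofs hides absolute constants. We write $\mathsf E_t,\mathsf P_t$ for conditioning on the past at time $t$, $N$ for a standard Gaussian vector, and $\Phi$ for the normal distribution function. Looking at one coordinate gives
$$\mathsf P(\|x+\sigma N\|\le R)\le R/\sigma.\tag{1}$$

Besides Gaussian concentration and Azuma's inequality, we use two classical results.

- *Brenier [4] and McCann [14].* If $\rho_0,\rho_1$ are compactly supported densities of equal mass, there is a convex function $\phi$ whose gradient pushes $\rho_0$ to $\rho_1$. Its Alexandrov Hessian satisfies $\rho_1(\nabla\phi)\det\nabla^2\phi=\rho_0$ almost everywhere on $\{\rho_0>0\}$.
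- *Ehrhard [6].* The map $K\mapsto\Phi^{-1}(\mathsf P(N\in K))$ is concave under Minkowski combinations of convex sets.

The next lemma applies the arithmetic–geometric mean inequality to $\nabla^2\phi$, as in transport proofs of the isoperimetric inequality (see [7]).

**Main lemma.** *Let $K^-\subset K^+\subset B(0,R)$ be open convex sets. Let $w$ be measurable and bounded below on $K^+$, with $\int_{K^+}e^w\le|K^-|$. There is a $2R$-Lipschitz function $u$ on $\overline B(0,R)$ with the following property. For every open convex $K$ with $K^-\subset K\subset K^+$, every $x\in\overline{K^+}$ and every $\sigma>0$, with $y_\theta=x+\theta\sigma N$ and $y=y_1$,*
$$\mathsf E\big[(u(y)-u(x))1_K(y)\big]\le\sigma^2\,\mathsf E\Big[\Big(\frac{d-\|N\|^2}{2}-\int_0^1\theta\,w(y_\theta)\,d\theta\Big)1_K(y)\Big].\tag{2}$$

**Proof:** Adding a nonnegative constant to $w$, we may assume $\int_{K^+}e^w=|K^-|$. Let $\nabla\phi$ push $e^w1_{K^+}$ to $1_{K^-}$. Extend $\phi$ from $K^+$ to $\mathbb R^d$ as the supremum of its tangent affine functions with slope in $K^-$. Then $\nabla\phi\in\overline{K^-}$ almost everywhere. Since $\det\nabla^2\phi=e^w$ on $K^+$ and the singular part of $\Delta\phi$ is nonnegative,
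$$\Delta\phi\ge d\,e^{w/d}1_{K^+}\quad\text{as measures.}\tag{3}$$
Set $u(z)=\|z\|^2/2-\phi(z)$.

Suppose first that $\phi$ is smooth. Regard $y_\theta=x+\theta(y-x)$ as a function of $y$, and put $F_\theta(y)=y-\nabla\phi(y_\theta)$. Then
$$u(y)-u(x)=\int_0^1\langle F_\theta(y),y-x\rangle\,d\theta-\tfrac12\|y-x\|^2.$$
Because $K$ is convex and $\nabla\phi\in\overline K$, the field $F_\theta$ points outwards on $\partial K$. The divergence theorem, applied to $F_\theta$ times the density of $y$, gives
$$\mathsf E[\langle F_\theta(y),y-x\rangle1_K(y)]\le\sigma^2\,\mathsf E[(d-\theta\Delta\phi(y_\theta))1_K(y)].$$
So the left side of (2) is at most $\sigma^2\mathsf E[(d-\|N\|^2/2-\int_0^1\theta\Delta\phi(y_\theta)d\theta)1_K(y)]$.

In general, apply this to mollifications of $\phi$, which are convex with gradient in $\overline{K^-}$. For $\theta>0$, the point $y_\theta$ has a density, and it lies in $K^+$ when $y\in K$. By (3) and Fatou's lemma, in the limit we may replace $\Delta\phi$ by $de^{w/d}\ge d+w$. This is (2). □

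We cut runs on quasi-convex functions into **phases**. Within a phase we count time from 0, set $K^+=K(x_0)=K_{v^+}$, and choose a smaller sublevel set $K^-=K_{v^-}$. The phase lasts until a stopping time $\tau\geq1$, no later than the first entry into $K^-$. We take $\tau$ bounded and remove the truncation at the end. With $e_t=\mathsf P_t(x_{t+1}\in K^-)$, we have $\mathsf E\sum_{t<\tau}e_t\le1$.

**Lemma 1 (selection).** *Let $t<\tau$ and $b,B\ge0$. Let $F$ be a bounded function on $\overline{K^+}$, known at time $t$, with $F\le B$. If $\mathsf E_t[(F1_{K_v})(x_t+\sigma_tN)]\le b$ for all $v\in(v^-,f(x_t)]$, then*
$$\mathsf E_t[I_tF(x_{t+1})]\le\lambda b+Be_t.$$

**Proof:** On $\{I_t=1\}$, the law of $x_{t+1}$ has density $\omega\circ f$ with respect to the law of $x_t+\sigma_tN$, where
$$\omega(v)=\lambda\,\mathsf P_t(f(x_t+\sigma_tN)>v)^{\lambda-1}\,1\{v<f(x_t)\}.$$
This function is nonincreasing and right-continuous. Hence $\omega(\max(f,v^-))=\int1_{K_v}\,\mu(dv)$ for a measure $\mu$ on $(v^-,f(x_t)]$ of mass at most λ. The rest of the density is nonnegative, vanishes outside $K^-$, and has mass at most $e_t$. □

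## 3 Halting Issues: The (1+λ)-ES Halts in Polynomial Time

This section assumes no smoothness and no conditioning.

**Theorem 2.** *There is an absolute constant $k$ such that, if $f$ is quasi-convex and $\sigma_{\rm stop}\le\sigma_0\le R_0$,*
$$\mathsf E\,T_{\rm halt}\le A\,(\lambda dR_0/\sigma_{\rm stop})^k.$$

The reason is that accepted steps cannot stay long in a shell of small volume.

**Lemma 3.** *There is an absolute constant $k_0\ge1$ with the following property. Let $X\ge\max(d,10)$, and consider a phase with $K^+\subset B(0,R)$ and $|K^-|=(1-X^{-k_0})|K^+|$. Then*
$$\mathsf E\sum_{t<\tau}I_t\min(\sigma_t/R,1)^2\le19\lambda+5\lambda\,\mathsf E\tau/X.\tag{4}$$

**Proof:** Rescale so that $R=1$, and put $L=K^+\setminus K^-$ and $\ell=\ln X$. Let $g_a$ be the density of $\sqrt aN$, and let $P_a$ be convolution with $g_a$. Let $\mathcal A$ be the set of numbers $X^{-5}(1+1/X)^i\le2X^2$, $i\ge0$. It has at most $X^3$ elements. Rounding $a\in[X^{-5},X^2]$ up to the next $\hat a\in\mathcal A$ gives $g_{\hat a}\ge g_a/2$, because $X\ge d$.

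*Step 1: the weight.* For $a\in\mathcal A$ and $z\in K^+$, let $v(z)$ be the least $v\le v^+$ with $P_a1_{K_v}(z)\ge1/(2X)$. Put $q_a(z)=P_{3a}1_{K_{v(z)}}(z)$, or $q_a(z)=\infty$ if there is no such $v$. Define
$$m_1=X^{k_0}\max_{a\in\mathcal A}P_a1_L,\qquad m_2=\max_{a\in\mathcal A}q_a^{-1/2},\qquad w=\ln(1+m_1+m_2)-6\ell.$$
The term $m_1$ will produce the drift, and $m_2$ will absorb the term $d-\|N\|^2$ in (2).

Clearly $\int m_1\le X^3|K^+|$. For $m_2$, let $U=\{q_a\le r\}$. Since $P_{3a}=P_{2a}P_a$, every $z\in U$ satisfies
$$r\ge\frac1{2X}\int_U g_{2a}(z-z')\,1\{v(z')\le v(z)\}\,dz'.$$
Integrate over $z\in U$, then use symmetry and the Cauchy–Schwarz inequality:
$$4Xr|U|\ge\|P_a1_U\|_2^2\ge\frac{\langle1_U,P_a1_{K^+}\rangle^2}{|K^+|}\ge\frac{|U|^2}{4X^2|K^+|}.$$
Thus $|\{q_a\le r\}|\le16X^3r|K^+|$, and so $\int_{K^+}q_a^{-1/2}\le8X^{3/2}|K^+|$. Altogether,
$$\int_{K^+}e^w\le X^{-6}(1+X^3+8X^{9/2})|K^+|\le|K^-|.$$
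Let $u$ be given by the main lemma.

*Step 2: reduction.* Let $K$ be a sublevel set between $K^-$ and $K^+$, and let $x\in\overline{K^+}\setminus K$. Put $y=x+\sigma N$, $p=\mathsf P(y\in K)$ and $p'=\mathsf P(y\in K^-)$. We claim that
$$\mathsf E\big[(u(y)-u(x)+\min(\sigma,1)^2)1_K(y)\big]\le5/X+10p'.\tag{5}$$
The integrand is at most 5, so (5) is clear if $p\le1/X$ or $p\le2p'$. It follows from the Lipschitz bound if $\sigma\le X^{-2}$. Using (1), we may therefore assume
$$p\ge1/X,\qquad \mathsf P(y\in L)\ge1/(2X),\qquad X^{-2}\le\sigma\le X.$$
Write $\mathsf E_K$ for expectation given $y\in K$, and let $\kappa=\mathsf E_K(d-\|N\|^2)$. By (2), it suffices to show that
$$\mathsf E_K\int_0^1\theta w(y_\theta)\,d\theta\ge1+\kappa/2.\tag{6}$$

*Step 3: the contribution of $m_2$.* By Ehrhard's inequality, $b(r)=\Phi^{-1}(\mathsf P(x+\sigma N/r\in K))$ is concave on $(0,\infty)$. As $x\notin K$, we have $1/X\le p\le1/2$, so $-\sqrt{2\ell}\le b(1)\le0$. Differentiating at $r=1$ gives $p\kappa=\Phi'(b(1))\,b'(1)$. Put $j=\max(b'(1),0)$. The bound $\Phi'(z)\le(1+|z|)\Phi(z)$ and concavity give, respectively,
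$$\kappa\le(1+\sqrt{2\ell})\,j,\qquad P_a1_K(x)\le e^{-j^2/50}\quad\text{for }a\ge\tfrac{25}{16}\sigma^2.\tag{7}$$

Let $\theta\le1/4$, and let $a$ be $(1-\theta)^2\sigma^2$ rounded up in $\mathcal A$. If $y$ and $x+\sigma N'$ lie in $K$, so does their convex combination $y_\theta+(1-\theta)\sigma N'$. Hence $y\in K$ implies $P_a1_K(y_\theta)\ge p/2$, and therefore $q_a(y_\theta)\le P_{3a}1_K(y_\theta)$. Since $3a\ge\frac{27}{16}\sigma^2$, (7) gives
$$\mathsf E_Kq_a(y_\theta)\le X\,P_{3a+\theta^2\sigma^2}1_K(x)\le Xe^{-j^2/50}.$$
By Jensen's inequality, $\mathsf E_K\ln m_2(y_\theta)\ge j^2/100-\ell/2$.

*Step 4: the contribution of $m_1$.* Let $1/4\le\theta\le1/2$ and $G=\Phi^{-1}(P_{(1-\theta^2)\sigma^2}1_L(y_\theta))$. By the Neyman–Pearson lemma, $\Phi^{-1}(P_a1_L)$ is $a^{-1/2}$-Lipschitz. So $G$ is a 1-Lipschitz function of $N$.

Since $\mathsf E\Phi(G)\ge1/(2X)$, Gaussian concentration shows that the median $M$ of $G$ is at least $-O(\sqrt\ell)$. It also gives
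$$\mathsf E_K(G-M)^2\le4\ln\big(X\,\mathsf Ee^{(G-M)^2/4}\big)=O(\ell).$$
As $-\ln\Phi(G)=O(1+\min(G,0)^2)$, we get $\mathsf E_K\ln m_1(y_\theta)\ge k_0\ell-O(\ell)$.

*Step 5: conclusion.* For $\theta\ge1/2$ we use $w\ge-6\ell$. The left side of (6) is then at least $j^2/3200+3k_0\ell/32-O(\ell)$. By (7), the right side is at most $j^2/3200+O(\ell)$. So a large $k_0$ gives (6), and hence (5).

Apply Lemma 1 to (5), noting that $p'\le e_t$:
$$\mathsf E_t\big[u(x_{t+1})-u(x_t)+I_t\min(\sigma_t,1)^2\big]\le5\lambda/X+15\lambda e_t.$$
The oscillation of $u$ is at most 4, so summing over $t<\tau$ proves (4). □

**Proof of Theorem 2:** Let $\rho=R_0/\sigma_{\rm stop}$, $X=12\lambda d\rho^2/p^*$ and $T=\min(T_{\rm halt},m)$ for an integer $m$. Run successive phases as in Lemma 3, with $R=R_0$ and stopped at $T$. Start a new phase only while $|K(x_t)|>\sigma_{\rm stop}^d/X$. There are at most $1+X^{k_0}\ln(X(2\rho)^d)\le X^{k_0+1}$ phases. After the last one and before $T$, each offspring succeeds with probability at most $1/X$. Therefore
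$$\mathsf E\sum_{t<T}I_t\le19\lambda\rho^2X^{k_0+1}+\tfrac12p^*\,\mathsf ET.$$
On the other hand, $\sigma_T\ge\beta\sigma_{\rm stop}$ forces $\sum_{t<T}I_t\ge p^*T-A\ln(2\rho)$. So $\mathsf ET\le AX^{k_0+2}$. Let $m\to\infty$. □

## 4 Convergence Issues: The Time Is Linear in the Dimension

**Theorem 4 (main result).** *There is an absolute constant $k$ such that the following holds for all $d,\lambda\ge1$. If $f$ is quasi-convex and $C$-conditioned, then for all $x_0\ne0$, $\sigma_0>0$ and $0<\varepsilon\le R_0/2$,*
$$\mathsf E\,T_\varepsilon\le A(\lambda C)^k\,d\,\ln\frac{R_0}{\varepsilon}+A\Big|\ln\frac{d\sigma_0}{R_0}\Big|.$$
*When $d\ge A(\lambda C)^{12}$, one can take $k=7$.*

Lemma 3 will settle the case $d<A(\lambda C)^{12}$. In higher dimension we play two estimates against each other. The main lemma shows that, until it enters $K^-$, the search stays close to $\partial K^+$ on average. A time-reversal argument shows that, close to $\partial K^+$, the small gains of successive steps add up and carry the search away from it.

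For $i\ge1$, **epoch** $i$ consists of the generations with $2^{-i}R_0<R(x_t)\le2^{1-i}R_0$. Within an epoch we rescale so that $C<R(x_t)\le R:=2C$, and we end a phase if the epoch ends.

For a phase, let $\mathcal I$ be the interval of levels $v\le v^+$ with $\sup_{K_v}\|y\|>C$. For $v\in\mathcal I$, let $Z_v$ be the set of centres of the unit balls contained in $K_v$, and let $\psi_v$ be the distance to $Z_v$. The sets $Z_v$ are compact, convex and nested. Moreover
$$K_v=\{\psi_v<1\}.$$
Indeed, a point of $K_v\setminus Z_v$ lies on the inner normal at its nearest boundary point, hence in the unit ball that touches there.

The next lemma uses a step-size penalty of the kind found in [1,11].

**Lemma 5 (step size).** *There are constants $0<c_0,c_1\le1\le A_1$ with the following property. Put*
$$s=c_0/d,\qquad h=c_1s/(2A_1\lambda),\qquad V_t=|\ln(\sigma_t/(\alpha s))|,\qquad I_t'=I_t1\{\sigma_t\ge s\}.$$
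*(a) Suppose $x_t$ lies on the boundary of a unit ball contained in $K(x_t)$, which need not be convex. Then each offspring succeeds with probability at least $1/2-\sqrt{d\sigma_t}$, and*
$$\mathsf E_t[V_{t+1}-V_t]\le-c_1+A_1\mathsf E_tI_t'.$$
*(b) In a phase, with $J_t=1\{\sigma_t\ge s,\ \psi_{f(x_t)}(x_{t+1})\le1-h\}$,*
$$\mathsf E_t[V_{t+1}-V_t]\le-c_1/2+A_1\mathsf E_tJ_t.$$

**Proof:** (a) Let $z$ be the centre of the ball. An offspring falls in it when $\langle N,z-x_t\rangle>\sigma_t\|N\|^2/2$. Compare both sides with $\sqrt{d\sigma_t}$, using Markov's inequality on the right. This gives the first claim.

Let $p_1=(p^*+1/2)/2$, and define $c_0$ by $\alpha c_0/\beta=(1/2-p_1)^2$. Then $q=\mathsf E_tI_t$ is at least $p_1$ whenever $\sigma_t\le\alpha s/\beta$. The drift of $V$, divided by $\ln(\alpha/\beta)$, is:

- equal to $p^*-q\le p^*-p_1$ if $\sigma_t<s$;
- at most 1 if $s\le\sigma_t\le\alpha s/\beta$, where $\mathsf E_tI_t'\ge p_1$;
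- equal to $\mathsf E_tI_t'-p^*$ if $\sigma_t>\alpha s/\beta$.

This proves (a).

(b) Let $\sigma_t\ge s$ and $K=K(x_t)$. By convexity, $\psi_{f(x_t)}\le1-h$ on $z+(1-h)(K-z)$. An offspring $y$ lies in this set exactly when $\tilde y=z+(y-z)/(1-h)$ lies in $K$. The relative entropy of the law of $y$ with respect to that of $\tilde y$ is
$$\frac{h^2}{2\sigma_t^2}+\frac d2\big((1-h)^2-1-2\ln(1-h)\big)\le\frac{h^2}{2s^2}+\frac{3dh^2}2\le\frac{2h^2}{s^2}.$$
By Pinsker's inequality, $\mathsf P_t(y\in K,\ \psi_{f(x_t)}(y)>1-h)\le h/s$. Hence $\mathsf E_tI_t'\le\mathsf E_tJ_t+\lambda h/s$, and (b) follows from (a). □

Thus a fixed proportion of the steps gain depth $h$ in the *current* sublevel set. We need to turn this into depth in the *fixed* set $K^+$. Put $\psi_+=\psi_{v^+}$ and $\Gamma=1-\psi_+^2$. On $\overline{K^+}$ we have $0\le\Gamma\le\min(1,2D)$, where $D$ is the distance to $\partial K^+$.

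**Lemma 6 (time reversal).** *There are random variables $\xi_t\ge0$ such that, for $t<\tau$,*
$$\Gamma(x_{t+1})-\Gamma(x_t)\ge hJ_t-2I_t\sigma_t\xi_t\sqrt{\Gamma(x_t)}.\tag{8}$$
*If $t_1$ is the first $t$ with $\sum_{i<t}I_i\sigma_i^2\ge1/d$, then*
$$\mathsf E\sum_{t_1\le t<\tau}I_t\xi_t^2\le16\big(\ln(8\lambda)\,\mathsf E\tau+d\ln R\big).\tag{9}$$

The proof is a discrete relative of the forward–backward argument of Lyons and Zheng [13]. Seen from its Brownian midpoint, the two ends of a Gaussian step are independent and identically distributed.

**Proof:** For $e\in\{0,h\}$, let $\mathcal I_e(y)=\{v\in\mathcal I:\psi_v(y)\le1-e\}$, which is an interval. Define $\xi_\sigma(x,y)$ as the least $\xi\ge0$ such that
$$\sqrt{\Gamma(x)}-\sqrt{\Gamma(y)-e}\le\sigma\xi\quad\text{for each }e\in\{0,h\}\text{ with }f(x)\in\mathcal I_e(y).$$
Both square roots are defined for such $e$. Put $\xi_t=\xi_{\sigma_t}(x_t,x_{t+1})$. The inequality $b^2-a^2\ge2a(b-a)$ gives (8).

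*Step 1: a Lipschitz comparison.* For $v\in\mathcal I$ let $G_v=(\psi_v^2-\psi_+^2)^{1/2}$, and let $\pi_v,\pi_+$ be the projections onto $Z_v\subset Z_{v^+}$. Then $\nabla G_v^2=2(\pi_+-\pi_v)$. The obtuse-angle property of $\pi_+$ gives $\|\pi_+-\pi_v\|\le G_v$. So $G_v$ is 1-Lipschitz.

If $v\in\mathcal I_e(y)$ and $v\le f(x)\le v^+$, then $G_v(x)^2\ge\Gamma(x)$ and $G_v(y)^2\le\Gamma(y)-e$. Therefore
$$\sqrt{\Gamma(x)}-\sqrt{\Gamma(y)-e}\le G_v(x)-G_v(y).\tag{10}$$

*Step 2: independent endpoints.* Fix $z\in\mathbb R^d$, and let $Y,Y'$ be independent copies of $z+\sigma N/\sqrt2$. Choose levels $v_1<\dots<v_{M-1}$ that cut the atomless law of $f(Y)$ into $M$ parts of equal mass.

Given $Y'$ and $e$, consider the levels in $\mathcal I_e(Y')$ that lie below every $v_i$ belonging to $\mathcal I_e(Y')$. They form an interval containing no $v_i$, so $f(Y)$ falls in it with probability at most $1/M$. Outside an event of probability at most $2/M$, (10) therefore gives
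$$\sigma\xi_\sigma(Y,Y')\le\max_{i:\,v_i\in\mathcal I}\big(G_{v_i}(Y)-G_{v_i}(Y')\big)_+,$$
where an empty maximum is 0. Each difference is a centred $\sigma$-Lipschitz function of a standard Gaussian vector in $\mathbb R^{2d}$. Taking $M=\lceil e^{r^2/4}\rceil$, we obtain
$$\mathsf P(\xi_\sigma(Y,Y')>r)\le2/M+(M-1)e^{-r^2/2}\le3e^{-r^2/4}.$$
Hence $\mathsf E\exp(\xi_\sigma(Y,Y')^2/8)\le4$.

*Step 3: an operator bound.* Let $\mathcal B_\sigma$ be the operator on $L^2(\mathbb R^d)$ with kernel $g_{\sigma^2}(y-x)\exp(\xi_\sigma(x,y)^2/16)$, where $g_a$ is again the density of $\sqrt aN$. Since $g_{\sigma^2}=g_{\sigma^2/2}*g_{\sigma^2/2}$, for functions $a,b\ge0$ we have
$$\langle a,\mathcal B_\sigma b\rangle=\int\mathsf E\big[a(Y)b(Y')e^{\xi_\sigma(Y,Y')^2/16}\big]dz\le2\int\big(\mathsf Ea(Y)^2\,\mathsf Eb(Y')^2\big)^{1/2}dz\le2\|a\|_2\|b\|_2.$$
So $\|\mathcal B_\sigma\|\le2$.

*Step 4: summing over acceptance patterns.* Let $\Xi_m=\frac1{16}\sum_{t_1\le t<m}I_t\xi_t^2$. Fix one of the $2^m$ patterns $(I_0,\dots,I_{m-1})$. It determines the step sizes and $\min(t_1,m)$. If $t_1\ge m$, the pattern contributes at most 1 to $\mathsf Ee^{\Xi_m}$.

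Otherwise, bound the kernel of a rejection by the identity, and that of an acceptance by λ times the Gaussian kernel. The pattern then contributes at most $\lambda^m\langle g_q(\cdot-x_0),\mathcal B1_{K^+}\rangle$. Here $q\ge1/d$, and $\mathcal B$ is a product of at most $m$ operators $\mathcal B_\sigma$. Moreover
$$\|g_q\|_2\,|K^+|^{1/2}\le\Big(\frac d{4\pi}\Big)^{d/4}\Big(\frac{2\pi eR^2}d\Big)^{d/4}\le R^d.$$
Thus $\mathsf Ee^{\Xi_m}\le(4\lambda)^mR^d$. Summing over the values of $\tau$ gives $\mathsf E[e^{\Xi_\tau}(8\lambda)^{-\tau}]\le R^d$, and Jensen's inequality gives (9). □

**Lemma 7 (staying near the boundary).** *There is an absolute constant $A_2$ with the following property. Let $0<\eta\le1/2$ and $d\ge A_2\eta^{-3}$, and consider a phase with $|K^-|=e^{-\eta d}|K^+|$. With $n=\mathsf E\tau/d$,*
$$W:=\mathsf E\sum_{t<\tau}I_t\,d\sigma_t^2\,\Gamma(x_t)=O\big(R^3(1+\lambda\eta n)\big).$$

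**Proof:** We first isolate unusually short mutations. Let $\chi(N)=d/\|N\|^2$ when this exceeds $1+\eta$, and $\chi(N)=0$ otherwise. The Cauchy–Schwarz inequality and the lower tail bound for the chi-square law give $\mathsf E\chi\le2e^{-\eta^2d/32}$. For large $A_2$, we thus have $\mathsf E\chi\le\eta/d$ and $\eta d\ge1$.

Put $S_t=\min(d\sigma_t^2,8R^2)$. A successful mutation has $\sigma_t\|N\|\le2R$, so it satisfies
$$d\sigma_t^2=S_t\ \text{ if }\chi=0,\qquad d\sigma_t^2\le4R^2\chi\ \text{ if }\chi>0.\tag{11}$$

Next we bound $Q=\mathsf E\sum_{t<\tau}I_tS_t$. For $y=x_t+\sigma_tN$,
$$\|y\|^2-\|x_t\|^2\ge\tfrac12\sigma_t^2\|N\|^2-2\Big\langle x_t,\frac N{\|N\|}\Big\rangle^2\ge\tfrac14S_t-2R^2\chi-2\Big\langle x_t,\frac N{\|N\|}\Big\rangle^2.$$
For the selected offspring, bound each of the two subtracted terms by its sum over all offspring. Each such sum has mean at most $2\lambda R^2/d$. Summing over $t<\tau$ yields
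$$Q\le4R^2+16\lambda R^2n.\tag{12}$$

Comparing support functions shows that the points of $K^+$ with $D>r$ lie in $(1-r/R)\overline{K^+}$. They therefore have volume at most $e^{-dr/R}|K^+|$, and $\int_{K^+}e^{dD/(2R)}\le2|K^+|$. So the main lemma applies to
$$w=\frac{dD}{2R}-2\eta d.$$
Since $D$ is concave on $\overline{K^+}$, we have $D(y_\theta)\ge(1-\theta)D(x_t)$ for $y\in K^+$. Hence $\int_0^1\theta w(y_\theta)d\theta\ge dD(x_t)/(12R)-\eta d$. Also $d-\|N\|^2\le\eta d$ when $\chi=0$. By (2) and (11), the function
$$F(y)=u(y)-u(x_t)+\frac{S_tD(x_t)}{12R}-2\eta S_t$$
satisfies the hypotheses of Lemma 1 with $b=4R^2\eta/d$ and $B=5R^2$. Summing over $t<\tau$,
$$\frac1{12R}\,\mathsf E\sum_{t<\tau}I_tS_tD(x_t)\le9R^2+2\eta Q+4\lambda R^2\eta n.$$
Finally, (11) and $\Gamma\le\min(1,2D)$ give $W\le2\,\mathsf E\sum_{t<\tau}I_tS_tD(x_t)+4\lambda R^2\eta n$. Together with (12), this proves the lemma. □

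**Proof of Theorem 4:** Let $\eta=c_2\lambda^{-4}R^{-3}$, where the small constant $c_2$ is chosen below. In each of two cases we prove that every phase satisfies
$$\tfrac14c_1\,\mathsf E\tau\le B+V_0-\mathsf EV_\tau\tag{13}$$
for a suitable $B$, and we count the phases. For the count, note that during an epoch $|K(x_t)|$ lies between the volumes of the balls of radii 1 and $R$.

*Case $d\ge A_2\eta^{-3}$.* Use the phases of Lemma 7. An epoch contains at most $1+\eta^{-1}\ln R$ of them. Before $t_1$, at most $1+1/(ds^2)\le Ad$ generations have $J_t=1$. From $t_1$ on, we sum (8) and apply the Cauchy–Schwarz inequality and (9):
$$h\,\mathsf E\sum_{t_1\le t<\tau}J_t\le1+8\sqrt{W\,(n\ln(8\lambda)+\ln R)}.$$
Since $hd=c/\lambda$, it follows that
$$\frac{A_1}d\,\mathsf E\sum_{t<\tau}J_t\le A\lambda+A\sqrt{\lambda^3W(n+\ln R)}\le\frac{c_1}8(n+\ln R)+A\lambda^3(1+W).$$
By Lemma 7, the last term is at most $A\lambda^3R^3+Ac_2n$, where $A$ does not depend on $c_2$. Choose $c_2$ so that $Ac_2\le c_1/8$. Summing Lemma 5(b) over $t<\tau$ then gives (13) with $B=A\lambda^3R^3d$. The product of $B$ and the number of phases is at most $A(\lambda C)^7d$.

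*Case $d<A_2\eta^{-3}$.* Use the phases of Lemma 3 with $X=10A_1\lambda R^2/(c_1s^2)$. An epoch contains at most $1+X^{k_0}d\ln R$ of them. By (4),
$$A_1\,\mathsf E\sum_{t<\tau}I_t'\le2X+\tfrac12c_1\,\mathsf E\tau.$$
Summing Lemma 5(a) gives (13) with $B=2X$. In this case $d\le A(\lambda C)^{12}$ and $X\le A(\lambda C)^{26}$. So the product of $B$ and the number of phases is at most $A(\lambda C)^k$ for an absolute $k$.

By Fatou's lemma, (13) also holds without truncating $\tau$. Sum it over the phases of the first $\lceil\log_2(R_0/\varepsilon)\rceil$ epochs. The terms in $V$ telescope, except that each rescaling changes $V$ by at most $\ln2$. The initial value of $V$ is at most $|\ln(d\sigma_0/R_0)|+\ln(2C)+A$. The theorem follows. □

## 5 Choosing λ

Theorem 4 shows that $\lambda=1$ suffices for convergence. A larger population protects against halting early by bad luck.

**Corollary 8.** *Let $f$ be quasi-convex and $C$-conditioned, let $\sigma_{\rm stop}\le\sigma_0\le R_0$, and put $\Lambda=\ln(3R_0/\sigma_{\rm stop})$. Then $\mathsf E\,T_{\rm halt}\le A(\lambda C)^{k+1}d\Lambda$. If moreover $0<\delta<1$ and*
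$$\lambda\ge A\ln(2Cd\Lambda/\delta),$$
*then $\|x_{T_{\rm halt}}\|\le16\,Cd\,\sigma_{\rm stop}/\beta$ with probability at least $1-\delta$.*

**Proof:** Let $T=T_\varepsilon$ with $\varepsilon=p^*\sigma_{\rm stop}/(2\lambda)$. Theorem 4 gives $\mathsf ET\le A(\lambda C)^{k+1}d\Lambda$. Between $T$ and $T_{\rm halt}$, a generation succeeds with probability at most $p^*/2$, by (1). So $\ln\sigma_t$ has drift at most $-c$ there. Since $\ln(\sigma_T/\sigma_{\rm stop})\le\Lambda+T\ln\alpha$, the first claim follows.

If the bound on the output fails, the last generation is a rejection at a time $t<T$ with $d\sigma_t\le R(x_t)/(16C)$. By Lemma 5(a) and scaling, a generation in such a state is rejected with probability at most $(3/4)^\lambda$. The failure probability is therefore at most $(3/4)^\lambda\,\mathsf ET\le\delta$. □

**Remark.** The guarantee in [17] is of order $C$ times the length of the last mutation. Ours is weaker by a factor of order $\sqrt d$, which one recovers at logarithmic cost by lowering $\sigma_{\rm stop}$. That a few random directions suffice for descent is familiar from direct search [9]. What Theorem 4 adds is the bound on the number of generations.

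## 6 Without Quasi-convexity: An Exponential Lower Bound

**Theorem 9.** *For all $\alpha,\beta$ with $p^*<1/2$ and every λ, there are $C<2$ and $\gamma>0$ such that the following holds for all large $d$. There is a $C$-conditioned function, with sublevel sets star-shaped about 0, on which Algorithm 1, started from a suitable unit vector with $\sigma_0=1/d$, satisfies*
$$\mathsf P\big(R(x_t)>R_0/2\text{ and }\|x_t\|\ge\gamma\text{ for all }t\le e^{\gamma d}\big)\ge1-e^{-\gamma d}.$$

We hide a long path [12] in random directions, as is usual in oracle lower bounds [5]. All the balls along our path contain the optimum, so there is a shortcut. The point of the proof is that the success rule keeps the mutations too large to take it.

**Proof:** *The function.* Let $\rho\le1/12$ be fixed below, and put $a=(1-\rho^2/4)^{1/2}$, $\zeta=\rho^2/16$ and $M=\lceil e^{\gamma d}\rceil+2$. Let $n_0=x_0$ be a unit vector, and let $n_1,\dots,n_M$ be independent uniform unit vectors. Let $z:[0,M]\to\mathbb R^d$ join the points $z(j)=an_j$ by shortest arcs of the sphere of radius $a$. Define

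- $Z_v=\{vz(M)\}$ for $0\le v\le1$;
- $Z_v=z([\theta_v,M])$ for $v\ge1$, where $\theta_v=M(1+\zeta-v)_+/\zeta$.

The map $v\mapsto\operatorname{dist}(x,Z_v)-v$ is continuous, starts at $\|x\|$, and decreases at rate at least $1-a$. Let $f(x)$ be its zero. Then $f$ is Lipschitz and $K_v=Z_v+B(0,v)$. Each of these balls contains 0 and lies in $B(0,(1+a)v)$. So $f$ fits the model of Section 2, has star-shaped sublevel sets, and is $(1+a)$-conditioned. Also $f(x_0)<1+\zeta$ and $R_0\le3$.

*Offspring avoid $B(0,\rho)$.* Fix the path, a time $t$, and one offspring $y$ of generation $t$. We bound the probability that $f(x_t)\ge1$ and $\|y\|<\rho$. Let $t'=\max(t-d,0)$. Given the past at time $t'$, the law of $y$ restricted to one acceptance pattern is at most $\lambda^d$ times the law of $x_{t'}+\sqrt qN$, where $q=\sigma_t^2+\sum_{t'\le i<t}I_i\sigma_i^2$. There are at most $2^d$ patterns, and $|B(0,\rho)|\le(2\pi e\rho^2/d)^{d/2}$.

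If $t\le d$, the ball is at distance at least $1/2$ from $x_{t'}=x_0$. The Gaussian density on it is then at most $(2d/(\pi e))^{d/2}$, whatever $q$ is. So the probability is at most $(4\lambda\rho)^d$.

Now let $t>d$. Lemma 5(a) applies as long as $f(x_i)\ge1$. Together with (1), it shows that $V_i$ has drift at most $-c$ above the level $A\ln(2\lambda d)$. The increments of $V$ are bounded. Apply Azuma's inequality from the last visit below this level, and sum over the time of that visit (compare [10]). For large $d$, this gives
$$\mathsf P\big(f(x_t)\ge1,\ V_{t'}>c_1d/4\big)\le e^{-cd}.$$
Lemma 5(a) and Azuma's inequality also give
$$\mathsf P\Big(f(x_t)\ge1,\ V_t-V_{t'}-A_1\sum_{t'\le i<t}I_i'>-c_1d/2\Big)\le e^{-cd}.$$
If $f(x_t)\ge1$ and neither event occurs, then $q\ge s^2c_1d/(4A_1)=c_3/d$, where $c_3=c_0^2c_1/(4A_1)$. The patterns with such $q$ contribute at most $(2\lambda\rho\sqrt{e/c_3})^d$.

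Take $\rho=\sqrt{c_3}/(12\lambda)$. In both cases the probability is at most $3^{-d}+2e^{-cd}$.

*The path is hidden outside $B(0,\rho)$.* Assume that $\langle n_i,n_{i+1}\rangle\ge-1/2$ for all $i$, so that all points of the chords $[n_i,n_{i+1}]$ have norm at least $1/2$. Suppose that $\|y\|\ge\rho$ and that, for some $j\le M$,
$$|\langle y,n_i\rangle|\le\rho\|y\|/8\quad\text{for all }i\ge j.\tag{14}$$
Then for every $\theta\in[j,M]$,
$$\|y-z(\theta)\|^2\ge\|y\|^2-\rho\|y\|/2+a^2\ge1+\rho^2/4>(1+\zeta)^2.$$
It follows that $f(y)>1$ and $\min(f(y),1+\zeta)=f_j(y)$. Here $f_j(y)$ is the infimum of $1+\zeta$ and of those $v\ge1$ for which $\|y-z(\theta)\|<v$ for some $\theta\in[\theta_v,j]$. The function $f_j$ depends only on $n_0,\dots,n_j$.

Simulate a run with the same mutation vectors, evaluating $x_0$ by $f_1$ and the offspring of generation $t$ by $f_{t+2}$. A point evaluated by $f_j$ is then independent of $n_j,\dots,n_M$. By concentration on the sphere, with probability $1-O(\lambda M^2e^{-\rho^2d/128})$, the assumption on consecutive $n_i$ holds and every point evaluated up to generation $M-2$ satisfies its condition (14).

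Suppose also that in the true run no offspring enters $B(0,\rho)$ while $f(x_t)\ge1$ and $t\le M$. This fails with probability at most $\lambda(M+1)(3^{-d}+2e^{-cd})$. By induction on $t$, the two runs then coincide up to time $M-1$, with $f(x_t)>1$ and $\|x_t\|\ge\rho$. In particular, $R(x_t)\ge1+a>R_0/2$.

For small $\gamma\le\rho$ and large $d$, the total failure probability is at most $e^{-\gamma d}$. By Fubini's theorem, some fixed path achieves this bound. □

## 7 Discussion: Conditioning, Convexity, Population Size

Teytaud argued that $C$ is the right condition number for evolutionary algorithms, and that convexity is not needed. In terms of running time, these two claims have different outcomes.

- On quasi-convex functions, $C$ alone controls the running time, with the same order in $d$ and ε as on the sphere. The spacing of the level sets plays no role, and the algorithm does not need to know $C$.
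- Without quasi-convexity, $C$ gives no polynomial bound. The functions of Theorem 9 are not even deceptive: at every point, the direction to the centre of the inner ball has cosine at least $\rho/2$ with the direction to the optimum.
- On quasi-convex functions with finite $C$, one offspring suffices for convergence, and a fixed logarithmic number suffices for reliable halting. With infinite $C$, the algorithm may stop far from the optimum, but it does stop in polynomial time.

The main limitation is the dependence on $C$ and λ. We do not expect the exponent 7 to be sharp, and the exponent obtained in low dimension is much larger. On smooth strongly convex functions, the bounds of [11,15] are linear in the classical condition number and remain better in that respect. The optimal exponent of $C$ in Theorem 4 is open.
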